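\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Embedding Inequalities for Barron-type Spaces\\ on Product Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On every compact set $\Omega\subset\RR^d$, the Barron and spectral Barron norms satisfy the dimension-free inequalities
\[
\delta\|f\|_{\cF_{s-\delta}(\Omega)}\lesssim_s\|f\|_{\cB_s(\Omega)}\lesssim_s\|f\|_{\cF_{s+1}(\Omega)},\qquad s\in\NN^+,\ \delta\in(0,1),
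\]
as shown by Wu. We study how far they can be improved on product domains $\Omega=K^d$, with constants independent of $d$. The left inequality cannot be improved for any alphabet $K\subset\RR$, even in its dependence on $\delta$. On the right, the critical index is $s+\gamma$, where the gap $\gamma$ depends on the arithmetic of $K$. It is $1/2$ for the Boolean cube, $2/3$ for $K=\{0,1,\sqrt2\}$, and $1-1/\ell$ for almost every alphabet with $\ell$ letters. As $K$ ranges over all compact alphabets, the set of gaps is exactly $\{1/2\}\cup[2/3,1]$.
\end{abstract}

\section{Introduction}

Consider two-layer neural networks
\[
f_m(x)=\frac1m\sum_{j=1}^m a_j\sigma(w_j^Tx+b_j),\qquad \sigma(z)=\max(0,z)^s,
\]
on a compact set $\Omega\subset\RR^d$. Here $s\ge0$, and $s=0$ stands for the Heaviside function. Two norms are commonly used to guarantee that such networks approximate a function at the rate $m^{-1/2}$ in every dimension. The first is a Fourier moment and goes back to Barron \cite{Bar93}. The second is the cost of representing the function by an infinitely wide network \cite{EMW22}. We use the versions in \cite{Wu23}, and write $\|v\|_\Omega=\sup_{x\in\Omega}|v^Tx|$ and $e_\xi(x)=e^{i\xi^Tx}$.

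\begin{definition}
For $t\ge0$, the spectral Barron norm is
\[
\|f\|_{\cF_t(\Omega)}=\inf_\lambda\int_{\RR^d}(1+\|\xi\|_\Omega)^t\dd|\lambda|(\xi),
\]
where $\lambda$ runs over the complex measures with $f=\int e_\xi\dd\lambda(\xi)$ on $\Omega$.
\end{definition}

\begin{definition}
For $s\ge0$, the Barron norm is
\[
\|f\|_{\cB_s(\Omega)}=\inf_\rho\EE_{(a,w,b)\sim\rho}\big[|a|(\|w\|_\Omega+|b|)^s\big],
\]
where $\rho$ runs over the probability measures with $f(x)=\EE_\rho[a\sigma(w^Tx+b)]$ on $\Omega$.
\end{definition}

Wu \cite{Wu23} showed that for every compact $\Omega$, every $s\in\NN^+$ and every $\delta\in(0,1)$,
\begin{equation}\label{eq:wu}
\delta\|f\|_{\cF_{s-\delta}(\Omega)}\lesssim_s\|f\|_{\cB_s(\Omega)}\lesssim_s\|f\|_{\cF_{s+1}(\Omega)}.
\end{equation}
The right inequality originates in \cite{Bar93,KB16,Xu20}. For $s=1$, both indices are known to be tight on solid domains: the left one on an interval \cite{Wu23}, and the right one whenever $\Omega$ has nonempty interior \cite[Proposition 7.4]{CPV23}. Later work has changed the activation or the weight in the norm \cite{HSSB23,LZ26}, and has compared both spaces with Besov spaces \cite{LM23,LW26}.

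The inequalities \eqref{eq:wu} also apply to binary and quantized inputs. There $\Omega$ is finite and all norms on functions are equivalent, so the whole content of \eqref{eq:wu} is that its constants do not depend on $d$. The known counterexamples say nothing about this case. We ask whether one full order of smoothness still separates the two sides.

\subsection{Our Contribution}

An \emph{alphabet} is a compact set $K\subset\RR$ with at least two points. Define the best embedding constant and the \emph{gap} of $K$ by
\[
M_{s,t}(K,d)=\sup_{\|f\|_{\cF_t(K^d)}\le1}\|f\|_{\cB_s(K^d)},\qquad
\gamma_s(K)=\inf\Big\{t\ge0:\ \sup_dM_{s,t}(K,d)<\infty\Big\}-s.
\]
Thus \eqref{eq:wu} gives $\gamma_s(K)\le1$. The true value involves two arithmetic quantities.

\begin{definition}
Let $K$ be a finite alphabet, and let $\alpha=(\alpha_1,\dots,\alpha_r)$ be a basis over $\QQ$ of the rational span of $K-K$. We call $r$ the \emph{rank} of $K$. For $\nu\ge1$, we say that $K$ has \emph{type $\nu$} if there is $c>0$ with
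\begin{equation}\label{eq:type}
|k^T\alpha|\ge c\|k\|_1^{1-\nu}\qquad\text{for all }k\in\ZZ^r\setminus\{0\}.
\end{equation}
The \emph{exponent} $\mu$ of $K$ is the infimum of such $\nu$.
\end{definition}

These notions do not depend on the basis, and Dirichlet's theorem gives $\mu\ge r$. For $K=\{0,1,y\}$ with $y$ irrational, $\mu$ is the irrationality exponent of $y$. Our first result improves the right inequality in \eqref{eq:wu}.

\begin{theorem}\label{thm:upper}
Let $K$ be a finite alphabet of type $\nu$, and let $s\ge0$. For all $d$ and all $f:K^d\to\RR$,
\[
\|f\|_{\cB_s(K^d)}\lesssim_{s,\nu,K}\|f\|_{\cF_{s+\nu/(\nu+1)}(K^d)}.
\]
More generally, $M_{s,t}(K,d)\lesssim_{s,t,\nu,K}d^{\frac{\nu+1}{2}\left(s+\frac{\nu}{\nu+1}-t\right)_+}$ for every $t\ge0$.
\end{theorem}

The second result gives matching lower bounds.

\begin{theorem}\label{thm:gap}
Let $K$ be a finite alphabet of rank $r$ and exponent $\mu$.
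\begin{enumerate}
\item[(i)] If $\mu=r$ and $s>0$, then $\gamma_s(K)=r/(r+1)$. Moreover, for $0\le t<s+r/(r+1)$,
\[
M_{s,t}(K,d)=d^{\frac{r+1}{2}\left(s+\frac{r}{r+1}-t\right)+o(1)}\qquad\text{as }d\to\infty.
\]
\item[(ii)] If $\mu\le r+1$ and $s\ge1$, then $\gamma_s(K)=\mu/(\mu+1)$.
\end{enumerate}
\end{theorem}

Schmidt's theorem \cite{Sch70} says that $\mu=r$ for every finite alphabet of algebraic numbers. By the Borel--Cantelli lemma, almost every alphabet with $\ell$ letters has $\mu=r=\ell-1$, and so has gap $1-1/\ell$. If $\alpha$ is a basis of a number field, then taking the field norm of $k^T\alpha$ gives \eqref{eq:type} with $\nu=r$, so the critical index is attained. For example, the smallest $t$ for which $\cF_t(K^d)$ embeds in $\cB_s(K^d)$ uniformly in $d$ is as follows.
\[
\begin{array}{c|cccc}
K&\{0,1\}&\{0,1,\dots,255\}&\{0,1,\sqrt2\}&\{0,1,\sqrt[3]2,\sqrt[3]4\}\\\hline
t&s+1/2&s+1/2&s+2/3&s+3/4
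\end{array}
\]
We can also list all the gaps that occur, with no Diophantine or finiteness assumption.

\begin{theorem}\label{thm:spectrum}
For every $s\in\NN^+$,
\[
\{\gamma_s(K):\ K\text{ is an alphabet}\}=\{1/2\}\cup[2/3,1].
\]
The gap is $1/2$ if and only if $K$ is contained in an arithmetic progression.
\end{theorem}

The closest earlier work is that of Ardeshir, Hsu and Sanford \cite{AHS23}, on the Boolean cube with $s=1$ and Euclidean normalization of the weights. They proved that the least cost of representing parity is $\Theta(d)$, although ridge functions need $\Theta(d^{3/2})$. Their construction averages truncated ridge functions over random directions that give the same function on the cube, and they extended it to approximate other periodic ridge functions. This averaging idea is the starting point for Theorem \ref{thm:upper}. We add two ingredients. An alphabet of rank $r\ge2$ has no exact periods, so we use approximate periods whose phase errors have mean zero. We then absorb the remaining error using the algebra property of $\cF_t$, which gives an exact representation with no logarithmic loss. Our lower bounds follow the Fourier approach to Littlewood--Offord problems of Hal\'asz \cite{Hal77}.

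The index $1/2$ also occurs in \cite{LM23,LMY25}, where shallow networks attain the Monte Carlo rate for $\cF_{1/2}$ on solid domains. Those results bound the width of an approximating network, and do not bound the Barron norm of the target.

\paragraph*{Tightness.}
Theorems \ref{thm:gap} and \ref{thm:spectrum} concern the right side of \eqref{eq:wu}. The left side cannot be improved on any alphabet, and its factor $\delta$ has the correct order.

\begin{proposition}\label{pro:left}
Let $K$ be an alphabet and $s\in\NN^+$. There are functions $f_d$ with $\|f_d\|_{\cB_s(K^d)}\le1$ such that
\[
\liminf_{d\to\infty}\|f_d\|_{\cF_{s-\delta}(K^d)}\gtrsim_{s,K}\delta^{-1}\qquad\text{for all }\delta\in(0,1/2].
\]
In particular, $\|f_d\|_{\cF_s(K^d)}\to\infty$.
\end{proposition}

On the Boolean cube, the optimal form of \eqref{eq:wu} is therefore
$\delta\|f\|_{\cF_{s-\delta}}\lesssim_s\|f\|_{\cB_s}\lesssim_s\|f\|_{\cF_{s+1/2}}$.

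\section{Proofs}

\paragraph*{Notation.}
Subscripts on $\lesssim$ list the parameters on which the implied constant may depend. No constant depends on $d$. For $z\in\RR^r$, let $\langle z\rangle$ be the $\ell^\infty$ distance from $z$ to $2\pi\ZZ^r$. We fix a smooth even probability density $\varphi$ with compact support in $(-1,1)$, and put
\[
\chi(z)=\int_\RR e^{i\tau z}\varphi(\tau)\dd\tau.
\]
We will use the formula
\begin{equation}\label{eq:gamma}
\int_\RR\sigma(y)e^{-\zeta y}\dd y=\Gamma(s+1)\zeta^{-s-1},\qquad\operatorname{Re}\zeta>0.
\end{equation}

We make three reductions, each of which changes the norms or $M_{s,t}$ only by factors independent of $d$. First, we allow $f$ and the outer weights $a$ to be complex. Second, since
\[
\tfrac12\operatorname{diam}(K)\|v\|_1\le\|v\|_{K^d}\le\max_{y\in K}|y|\,\|v\|_1,
\]
we replace $\|\cdot\|_\Omega$ by $\|\cdot\|_1$ in both norms. Third, we apply an affine map to $K$ so that $\min K=0$ and $\max K=1$. This preserves the rank and the type.

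With these conventions, restricting a function to a subset does not increase either norm. We have $\|f\|_\infty\le\|f\|_{\cF_t}$, and submultiplicativity of the weight $(1+\|\xi\|_1)^t$ gives $\|fg\|_{\cF_t}\le\|f\|_{\cF_t}\|g\|_{\cF_t}$. Also,
\begin{equation}\label{eq:waves}
M_{s,t}(K,d)\ge\sup_{\xi\in\RR^d}\frac{\|e_\xi\|_{\cB_s(K^d)}}{(1+\|\xi\|_1)^t}.
\end{equation}

Suppose that $K$ is finite. Choose $w$ so that the values $w^Tx$, $x\in K^d$, are distinct. Neurons in the direction $w$ with suitable biases form a triangular basis of the functions on $K^d$. Hence $\|\cdot\|_{\cB_s}$ is a norm on this finite-dimensional space, and $M_{s,t}(K,d)<\infty$. The triangle inequality then gives equality in \eqref{eq:waves}. It follows that $M_{s,t}(K,d)$ is nondecreasing in $d$, and that $\gamma_s(K)\le\gamma_s(K')$ for every alphabet $K'\supset K$.

\subsection{Proof of Theorem \ref{thm:upper}}

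The group generated by $K$ is free abelian of rank $r$. In this subsection, $\alpha$ is a basis of this group. Thus each $y\in K$ equals $k_y^T\alpha$ for some $k_y\in\ZZ^r$.

The plan is to replace a frequency $\xi$ by a random frequency $\eta$ of mean zero that gives nearly the same plane wave on $K^d$. For each input $x$, the value $\eta^Tx$ then concentrates in a short window, and neurons are needed only in that window. We start with the known estimate for the filling time of a linear flow on the torus \cite{BGW98}, and include its short proof.

\begin{lemma}\label{lem:fill}
Assume \eqref{eq:type}. There is $A\ge1$ such that for all $\eps\in(0,1]$ and $z\in\RR^r$, some $u$ with $|u|\le T:=A\eps^{1-\nu}$ satisfies $\langle u\alpha-z\rangle\le\eps$.
\end{lemma}

\begin{proof}
Let $F$ be the $2\pi\ZZ^r$-periodization of $z\mapsto(2\pi/\eps)^r\prod_l\varphi(z_l/\eps)$. Expanding $F$ in a Fourier series gives
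\[
\frac1T\int_\RR F(u\alpha-z)\varphi(u/T)\dd u=\sum_{k\in\ZZ^r}e^{-ik^Tz}\chi(Tk^T\alpha)\prod_{l=1}^r\chi(\eps k_l).
\]
The term $k=0$ equals $1$. For $j\ge0$, the numbers $Tk^T\alpha$ with $\|k\|_1\le2^j/\eps$ include $0$ and are separated by at least $cA2^{(j+1)(1-\nu)}$. As $|\chi(v)|\lesssim v^{-2}$, we get
\[
\sum_{0<\|k\|_1\le2^j/\eps}|\chi(Tk^T\alpha)|\lesssim_{c,\nu}A^{-2}4^{j(\nu-1)}.
\]
The product $\prod_l|\chi(\eps k_l)|$ is at most $1$, and is $\lesssim_{r,\nu}4^{-j\nu}$ when $\|k\|_1>2^{j-1}/\eps$. So the nonzero frequencies contribute $O(A^{-2})$ in total. For large $A$ the integral is positive, which proves the claim.
\end{proof}

The next lemma centers one coordinate of the frequency without biasing the phase.

\begin{lemma}\label{lem:alias}
Let $\eps$ and $T$ be as in Lemma \ref{lem:fill}. Let $\xi\in\RR$ and $p=\min(1,|\xi|/T)$. There are random variables $\eta\in\RR$, $\Delta\in\RR^r$ and $Z\sim\mathrm{Bernoulli}(p)$, taking finitely many values, such that
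\[
(\eta-\xi)\alpha-\Delta\in2\pi\ZZ^r,\qquad\EE\eta=0,\qquad\EE\Delta=0,\qquad|\eta|\le T(p+4Z),\qquad\|\Delta\|_\infty\le3\eps Z.
\]
\end{lemma}

\begin{proof}
Give $\RR\times\RR^r$ the norm $\max(|u|/T,\|\Delta\|_\infty/\eps)$, and let
\[
G=\{(u,\Delta):u\alpha-\Delta\in2\pi\ZZ^r\}.
\]
Lemma \ref{lem:fill} with $z=\Delta_0-u_0\alpha$ shows that every point $(u_0,\Delta_0)$ is within distance $1$ of $G$.

We claim that every point $P$ is a convex combination of points of $G$ within distance $3$ of $P$. Otherwise there is a linear functional $\phi$ of norm one with $\phi(g-P)\ge0$ for all such points $g$. Take a unit vector $v$ with $\phi(v)=1$, and a point $g\in G$ within distance $1$ of $P-2v$. Then $g$ is within distance $3$ of $P$ and $\phi(g-P)\le-1$, a contradiction. Hence there is a finitely supported random point $(U,\Delta')\in G$ that has mean $P$ and stays within distance $3$ of $P$.

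If $|\xi|\ge T$, take $P=(-\xi,0)$, and set $\eta=\xi+U$, $\Delta=\Delta'$ and $Z=1$. Then $|\eta|\le3T$. If $|\xi|<T$, take $P=(-T\operatorname{sgn}\xi,0)$, so that $|U|\le4T$. Choose $Z$ independently of $(U,\Delta')$, and set $\eta=\xi+ZU$ and $\Delta=Z\Delta'$. Since $|\xi|=pT$ and $0\in G$, all the stated properties hold.
\end{proof}

We also need the cost of a wave that is cut off to a window of length $W$.

\begin{lemma}\label{lem:window}
Let $W\ge2$ and $h(z)=e^{iz}\chi(z/W)$. For every $\eta\in\RR^d$,
\[
\|x\mapsto h(\eta^Tx)\|_{\cB_s}\lesssim_sW(\|\eta\|_1+W)^s.
\]
\end{lemma}

\begin{proof}
Put $\omega_\tau=1+\tau/W$, which lies in $[1/2,3/2]$ on the support of $\varphi$. Then $h(z)=\int e^{i\omega_\tau z}\varphi(\tau)\dd\tau$. Define
\[
H(b)=\int_\RR(i\omega_\tau)^{s+1}e^{i\omega_\tau b}\varphi(\tau)\dd\tau.
\]
Integration by parts in $\tau$ gives $|H(b)|\lesssim_s(1+|b|/W)^{-s-2}$. Evaluating $\int H(z-y)\sigma(y)e^{-\beta y}\dd y$ by \eqref{eq:gamma} and letting $\beta\downarrow0$, we find
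\[
h(z)=\frac1{\Gamma(s+1)}\int_\RR H(b)\sigma(z-b)\dd b.
\]
So the Barron norm is $\lesssim_s\int|H(b)|(\|\eta\|_1+|b|)^s\dd b\lesssim_sW(\|\eta\|_1+W)^s$.
\end{proof}

\paragraph*{The proof of Theorem \ref{thm:upper}.}
Constants here may depend on $s,t,\nu,K$. Fix $\xi\in\RR^d$ and set
\[
R=1+\|\xi\|_1,\qquad n=\min\big(d,R^{2/(\nu+1)}\big),\qquad\eps=\sqrt{c_0/n},\qquad T=A\eps^{1-\nu},\qquad W=T/\eps,
\]
where $c_0\in(0,1/4]$ will be chosen depending only on $t$ and $K$. Apply Lemma \ref{lem:alias} independently to each coordinate $\xi_j$, obtaining $p_j,\eta_j,\Delta_j,Z_j$. Since $T\ge n^{(\nu-1)/2}$,
\begin{equation}\label{eq:psum}
\sum_jp_j\le\min(d,R/T)\le n.
\end{equation}
Let $g(x)=\EE\,h(\eta^Tx)$, with $h$ as in Lemma \ref{lem:window}.

\medskip\noindent\underline{\bf The error in $\cF_t$:~}
For $y\in K$ we have $e^{i\eta_jy}=e^{i\xi_jy}e^{ik_y^T\Delta_j}$. By independence, for $x\in K^d$,
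\[
g(x)=e_\xi(x)\int_\RR\prod_{j=1}^dg_{j,\tau}(x_j)\,\varphi(\tau)\dd\tau,\qquad
g_{j,\tau}(y)=\EE\exp\Big(i\big(k_y^T\Delta_j+\tau\eta_jy/W\big)\Big).
\]
For $|\tau|\le1$, the last phase has mean zero and absolute value $\lesssim_K\eps(p_j+Z_j)$. The bound $|e^{iv}-1-iv|\le v^2/2$ therefore gives
\[
\max_{y\in K}|g_{j,\tau}(y)-1|\lesssim_K\eps^2p_j.
\]
The functions $e^{ily}$, $0\le l<|K|$, form a basis of the functions on $K\subset[0,1]$, by the Vandermonde determinant. Expanding in this basis, we see that $x\mapsto g_{j,\tau}(x_j)-1$ has $\cF_t$ norm at most $C\eps^2p_j$, where $C$ depends only on $t$ and $K$. By the algebra property and \eqref{eq:psum},
\[
\Big\|\prod_jg_{j,\tau}(x_j)-1\Big\|_{\cF_t}\le\prod_j(1+C\eps^2p_j)-1\le e^{Cc_0}-1.
\]
Choose $c_0$ so that the right side is at most $1/2$. Then
\begin{equation}\label{eq:error}
\|e_\xi-g\|_{\cF_t}\le R^t/2.
\end{equation}

\medskip\noindent\underline{\bf The cost in $\cB_s$:~}
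We have $\|\eta\|_1\le T(n+4\sum_jZ_j)$. Since $n\ge1$, \eqref{eq:psum} gives
\[
\EE\exp\Big(\frac1n\sum_jZ_j\Big)\le\exp\big(n(e^{1/n}-1)\big)\le e^2,
\]
and so $\EE\|\eta\|_1^s\lesssim(Tn)^s$. Put $D=d^{(\nu+1)/2}$ and $t_*=s+\nu/(\nu+1)$. Since $W\lesssim n^{\nu/2}$ and $Tn\lesssim n^{(\nu+1)/2}$, Lemma \ref{lem:window} gives
\begin{equation}\label{eq:cost}
\|g\|_{\cB_s}\lesssim n^{\nu/2+s(\nu+1)/2}=\min(R,D)^{t_*}\le R^tD^{(t_*-t)_+}.
\end{equation}

\medskip
Write $M=M_{s,t}(K,d)$. By \eqref{eq:error} and \eqref{eq:cost},
\[
\|e_\xi\|_{\cB_s}\le\|g\|_{\cB_s}+M\|e_\xi-g\|_{\cF_t}\le R^t\big(C'D^{(t_*-t)_+}+M/2\big).
\]
Equality holds in \eqref{eq:waves}, so $M\le C'D^{(t_*-t)_+}+M/2$. As $M$ is finite, we conclude that $M\le2C'D^{(t_*-t)_+}$. \qed

\subsection{Proof of Theorem \ref{thm:gap}}

From now on $s>0$, and $\alpha_1=1,\alpha_2,\dots,\alpha_r$ are distinct nonzero points of $K\subset[0,1]$. The next two lemmas do not require them to be rationally independent, nor $K$ to be finite. Define
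\[
\psi(u)=\frac1{r+1}\Big|1+\sum_{l=1}^re^{iu\alpha_l}\Big|.
\]
For each $l$ we have $\psi(u)\le1-(2-|1+e^{iu\alpha_l}|)/(r+1)$. Hence, for some $c_r\in(0,1]$,
\begin{equation}\label{eq:psi}
\psi(u)\le\exp(-c_r\langle u\alpha\rangle^2).
\end{equation}

Our examples are plane waves with two blocks of coordinates. On Boolean inputs the first block is the parity function. The following lemma reduces a lower bound over all networks to a one-dimensional integral.

\begin{lemma}\label{lem:test}
Let $N\ge s+1$ and $n\ge0$ be integers. Let $\xi\in\RR^{2N+2n}$ have $2N$ coordinates equal to $\pi$ and $2n$ coordinates equal to $\theta$. Then
\[
\frac1{\|e_\xi\|_{\cB_s}}\lesssim_s\sup_{|v|\le1/N,\ |v'|\le1/n}J(v,v'),\qquad
J(v,v')=\int_\RR\frac{|\sin(\tau v/2)|^N\,\psi(\tau v'-\theta)^n}{|\tau|^{s+1}}\dd\tau.
\]
For $n=0$, the variable $v'$ and the factor $\psi^n$ are omitted.
\end{lemma}

\begin{proof}
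Let $X$ have independent coordinates, uniform on $\{0,1\}$ in the first block and uniform on $\{0,\alpha_1,\dots,\alpha_r\}$ in the second. Put $\Lambda(f)=\EE[f(X)e^{-i\xi^TX}]$. Then $\Lambda(e_\xi)=1$ and
\begin{equation}\label{eq:product}
|\Lambda(e_{\tau w})|=\prod_{j\le2N}|\sin(\tau w_j/2)|\prod_{j>2N}\psi(\tau w_j-\theta).
\end{equation}
Fourier inversion in \eqref{eq:gamma} gives, for $\beta>0$,
\[
\sigma(z)=\frac{\Gamma(s+1)}{2\pi}\int_\RR(\beta+i\tau)^{-s-1}e^{(\beta+i\tau)z}\dd\tau.
\]
The function $\zeta\mapsto\Lambda(e^{\zeta(w^Tx+b)})$ is bounded for $0\le\operatorname{Re}\zeta\le1$. It is $O(|\zeta|^{2N})$ at zero, because it contains the factors $(1-e^{\zeta w_j})/2$ for $j\le2N$. So we may apply $\Lambda$ and let $\beta\downarrow0$ by dominated convergence. This yields
\[
|\Lambda(\sigma(w^Tx+b))|\lesssim_sI(w):=\int_\RR|\tau|^{-s-1}|\Lambda(e_{\tau w})|\dd\tau.
\]
The function $I$ is homogeneous of degree $s$. Applying $\Lambda$ to any network representation of $e_\xi$ therefore gives
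\[
1\lesssim_s\|e_\xi\|_{\cB_s}\sup_{\|w\|_1\le1}I(w).
\]

If $\|w\|_1\le1$, we can select $N$ indices in the first block with $|w_j|\le1/N$, and $n$ indices in the second with $|w_j|\le1/n$. Bound all other factors in \eqref{eq:product} by $1$. In each block, apply the inequality $\prod_{j=1}^ma_j\le m^{-1}\sum_{j=1}^ma_j^m$ to the selected factors. This bounds $I(w)$ by an average of values $J(v,v')$ with $|v|\le1/N$ and $|v'|\le1/n$.
\end{proof}

The integral of $|\sin(u/2)|^N$ over a period is $O(N^{-1/2})$, and $|\sin(u/2)|^N\le2^{-N}|u|^{s+1}$ for $|u|\le1$. Hence
\begin{equation}\label{eq:sine}
\int_\RR|\tau|^{-s-1}|\sin(\tau v/2)|^N\dd\tau\lesssim_s|v|^sN^{-1/2}.
\end{equation}
Taking $n=0$ in Lemma \ref{lem:test}, we obtain
\begin{equation}\label{eq:parity}
\|e_\xi\|_{\cB_s}\gtrsim_sN^{s+1/2}\qquad\text{for }\xi=(\pi,\dots,\pi)\in\RR^{2N}.
\end{equation}

To go beyond parity, we choose $\theta$ from an approximate integer relation among the letters. This relation prevents small weights from imitating the frequency $\theta$. Large weights can imitate it, but only on a sparse set.

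\begin{lemma}\label{lem:hard}
Let $\eps\in(0,1/2]$, $Q\ge2$ and $L\ge1$. Suppose that
\begin{align}
&|k^T\alpha|=1/Q\quad\text{for some }k\in\ZZ^r\text{ with }\|k\|_1\le1/\eps,\label{eq:relation}\\
&\langle2\pi m\alpha\rangle>4\eps\quad\text{for all integers }1\le m\le L.\label{eq:separation}
\end{align}
Let $n=\lceil(3s+1)c_r^{-1}\eps^{-2}\log(Q/\eps)\rceil$. The following hold with constants depending only on $s$ and $r$.
\begin{enumerate}
\item[(a)] If $L\le Q$, there is $\xi\in\RR^{4n}$ with $\|\xi\|_1\lesssim nQ$ and $\|e_\xi\|_{\cB_s}\gtrsim(nQ)^sL/\eps$.
\item[(b)] If $s\ge1$ and $L\ge\eps\sqrt Q$, there are $d$ and $\xi\in\RR^d$ with $\|\xi\|_1\lesssim nQ$ and $\|e_\xi\|_{\cB_s}\gtrsim(nQ)^sQ/\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $n\ge\max(s+1,\eps^{-2})$. We apply Lemma \ref{lem:test} with $\theta=\pi Q$, taking $N=n$ in (a) and $N=\lceil nQ\rceil$ in (b). In both cases $\|\xi\|_1\lesssim nQ$. Let
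\[
E=\{u\in\RR:\langle(u-\theta)\alpha\rangle\le\eps\}.
\]
We claim that
\begin{equation}\label{eq:E}
E\cap[-Q,Q]=\emptyset,\qquad|E\cap S|\le2\eps(1+|S|/L)\quad\text{for every interval }S.
\end{equation}
If $u\in E$, then \eqref{eq:relation} shows that $(u-\theta)/Q=u/Q-\pi$ is within distance $1$ of $2\pi\ZZ$. This is impossible when $|u|\le Q$, which proves the first claim. For the second, let $u,u'\in E$ with $0\le u-u'\le L$. Then $\langle(u-u')\alpha\rangle\le2\eps$. As $\alpha_1=1$, we have $|u-u'-2\pi m|\le2\eps$ for an integer $0\le m\le L$. As $\|\alpha\|_\infty=1$, it follows that $\langle2\pi m\alpha\rangle\le4\eps$. Now \eqref{eq:separation} forces $m=0$, so $u-u'\le2\eps$. Covering $S$ by intervals of length $L$ proves \eqref{eq:E}.

For $u\notin E$, \eqref{eq:psi} and the bound $nQ\lesssim(Q/\eps)^3$ give
\[
\psi(u-\theta)^n\le(Q/\eps)^{-3s-1}\lesssim(nQ)^{-s}\eps/Q.
\]
By \eqref{eq:sine}, the region $\tau v'\notin E$ thus contributes $\lesssim(nQ)^{-s}\eps/Q$ to $J(v,v')$. This is small enough for both (a) and (b). The remaining part $J_0$ of the integral vanishes if $vv'=0$. Otherwise, substitute $u=\tau v'$ and put $P=2\pi|v'/v|$ to get
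\[
J_0\le|v'|^s\int_E|u|^{-s-1}|\sin(\pi u/P)|^N\dd u.
\]
By \eqref{eq:E}, the set $E$ is covered by the shells $U\le|u|<2U$ with $U=Q,2Q,4Q,\dots$.

\medskip\noindent\underline{\bf Case (a):~}
Bound the sine by $1$. Since $U\ge Q\ge L$, each shell meets $E$ in a set of measure $\lesssim\eps U/L$. Therefore
\[
J_0\lesssim n^{-s}\sum_UU^{-s}\eps/L\lesssim(nQ)^{-s}\eps/L.
\]

\medskip\noindent\underline{\bf Case (b):~}
Within a period $[jP,(j+1)P]$, every superlevel set of $|\sin(\pi u/P)|^N$ is an interval. Apply \eqref{eq:E} to these intervals and integrate over the levels in $(0,1)$. We obtain
\[
\int_{E\cap[jP,(j+1)P]}|\sin(\pi u/P)|^N\dd u\lesssim\eps\Big(1+\frac{P}{L\sqrt N}\Big).
\]
A shell with $U\ge P/12$ meets $O(U/P)$ periods. On a shell with $U<P/12$ we have $|\sin(\pi u/P)|\le1/2$. Summing over the shells gives
\[
J_0\lesssim|v'|^sQ^{-s}\Big(\frac\eps P+\frac{\eps}{L\sqrt N}+2^{-N}\Big).
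\]
For the first term, the assumption $s\ge1$ gives
\[
|v'|^s/P\le|v'|^{s-1}|v|\le n^{1-s}/N\le n^{-s}/Q.
\]
For the other two, we have $L\sqrt N\ge\eps\sqrt n\,Q\ge Q$ and $2^{-N}\le1/N\le\eps/Q$. Hence $J_0\lesssim(nQ)^{-s}\eps/Q$.

In both cases, Lemma \ref{lem:test} completes the proof.
\end{proof}

Condition \eqref{eq:separation} is supplied by the following form of Khintchine's transference principle.

\begin{lemma}\label{lem:transfer}
Let $r\ge2$, and assume that $\alpha$ satisfies \eqref{eq:type}. There is $c'>0$ such that \eqref{eq:separation} holds for all $\eps\in(0,1/2]$ with $L=c'\eps^{-(r-1)/(\nu-r+1)}$.
\end{lemma}

\begin{proof}
Suppose that $m\ge1$ and $\langle2\pi m\alpha\rangle\le4\eps$. Then $\|m\alpha-p\|_\infty\le\eps$ for some $p\in\ZZ^r$ with $\|p\|_\infty\le m$. The map $k\mapsto k^Tp$ takes at most $2rHm+1$ values on $\{0,\dots,H\}^r$. By the pigeonhole principle, there is a nonzero $k\in\ZZ^r$ with $k^Tp=0$ and $\|k\|_1\lesssim_rm^{1/(r-1)}$. Then
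\[
cm\|k\|_1^{1-\nu}\le m|k^T\alpha|=|k^T(m\alpha-p)|\le\eps\|k\|_1.
\]
Thus $\eps\gtrsim_{c,r,\nu}m^{-(\nu-r+1)/(r-1)}$, which implies $m>L$ if $c'$ is small.
\end{proof}

\paragraph*{The proof of Theorem \ref{thm:gap}.}
All the upper bounds follow from Theorem \ref{thm:upper} by letting $\nu\downarrow\mu$. If $r=1$, then $\mu=1$, and \eqref{eq:parity} gives the required bound $M_{s,t}(K,d)\gtrsim d^{s+1/2-t}$ for large $d$. So let $r\ge2$, and choose a rational basis $\alpha$ consisting of points of $K$, with $\alpha_1=1$.

For (i), let $d$ be large and put $\eps=d^{-1/2}\log d$. Dirichlet's theorem gives a nonzero $k\in\ZZ^r$ with $\|k\|_1\le1/\eps$ and $|k^T\alpha|\lesssim\eps^{r-1}$. Since $\mu=r$, \eqref{eq:relation} holds with $Q=\eps^{1-r+o(1)}$. Lemma \ref{lem:transfer}, with $\nu\downarrow r$, gives \eqref{eq:separation} with $L=\eps^{1-r+o(1)}$. Replacing $L$ by $\min(L,Q)$, we may assume that $L\le Q$. The number $n$ in Lemma \ref{lem:hard} is of order $d/\log d$, so $4n\le d$. Part (a) of that lemma and \eqref{eq:waves} now give
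\[
M_{s,t}(K,d)\gtrsim(nQ)^{s-t}L/\eps=d^{\frac{r+1}2(s-t)+\frac r2+o(1)}.
\]

For (ii), the definition of $\mu$ provides a sequence of vectors $k\in\ZZ^r$ with $\|k\|_1\to\infty$ and $|k^T\alpha|=\|k\|_1^{1-\mu+o(1)}$. Put $\eps=1/\|k\|_1$, so that \eqref{eq:relation} holds with $Q=\eps^{1-\mu+o(1)}$. Since $\mu\le r+1$, Lemma \ref{lem:transfer} allows us to take
\[
L=\eps^{-(r-1)/2+o(1)},\qquad\text{whereas}\qquad\eps\sqrt Q\le\eps^{-(r-2)/2+o(1)}.
\]
So Lemma \ref{lem:hard}(b) applies once $\eps$ is small. As $n=\eps^{-2+o(1)}$, it gives
\[
\sup_dM_{s,t}(K,d)\gtrsim(nQ)^{s-t}Q/\eps=(1/\eps)^{(\mu+1)(s-t)+\mu+o(1)}.
\]
The right side is unbounded when $t<s+\mu/(\mu+1)$. \qed

\subsection{Proof of Theorem \ref{thm:spectrum}}

An alphabet contained in an arithmetic progression is finite and has $r=\mu=1$. By Theorem \ref{thm:gap}, its gap is $1/2$.

Now suppose that $K$, normalized by $\min K=0$ and $\max K=1$, lies in no arithmetic progression. Then it contains an irrational number, or it contains rational numbers with unbounded reduced denominators. In either case there are arbitrarily large $q$ for which some $y\in K\cap(0,1)$, possibly depending on $q$, has a continued fraction convergent with denominator $q$. Let $p'/q'$ be the preceding convergent. The standard properties of convergents \cite{Khi64} give $0\le p'\le q'\le q$ and
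\[
\frac1{2q}\le|q'y-p'|\le\frac1q,\qquad\operatorname{dist}(my,\ZZ)\ge|q'y-p'|\quad\text{for }1\le m<q.
\]
Take $\alpha=(1,y)$, $k=(-p',q')$, $\eps=1/(2q)$ and $L=q-1$. Then \eqref{eq:relation} holds with $Q\in[q,2q]$. Condition \eqref{eq:separation} holds because $\langle2\pi m\alpha\rangle\ge\pi/q>4\eps$. The constants in Lemma \ref{lem:hard} do not depend on $y$, and $nQ$ is of order $q^3\log q$. Part (a) therefore gives
\[
\sup_dM_{s,t}(K,d)\gtrsim_{s,t}(q^3\log q)^{s-t}q^2.
\]
Letting $q\to\infty$ shows that $\gamma_s(K)\ge2/3$. By \eqref{eq:wu}, we also have $\gamma_s(K)\le1$.

It remains to realize every value in $[2/3,1]$. Recall that Mahler's exponent $w_j(y)$ is the supremum of those $w$ for which $0<|P(y)|\le H(P)^{-w}$ holds for infinitely many integer polynomials $P$ of degree at most $j$. Here $H(P)$ is the largest absolute value of a coefficient. For each $j\ge1$, the function $w_j$ takes every value in $[j,\infty)$ at transcendental numbers \cite{Ber83}; see also \cite[Section 5]{Bug15}.

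Given $\gamma\in[2/3,1)$, put $\mu=\gamma/(1-\gamma)$ and $r=\lfloor\mu\rfloor\ge2$. Choose a transcendental $y$ with $w_{r-1}(y)=\mu-1$. The alphabet $\{0,1,y,\dots,y^{r-1}\}$ has rank $r$ and exponent $\mu<r+1$. By Theorem \ref{thm:gap}(ii), its gap is $\gamma$. Finally, $[0,1]$ contains an affine copy of each of these alphabets, so $\gamma_s([0,1])=1$. \qed

\subsection{Proof of Proposition \ref{pro:left}}

With the normalization $\{0,1\}\subset K\subset[0,1]$, let
\[
f_d(x)=\sigma\Big(\frac1d\sum_{j=1}^dx_j-\frac12\Big).
\]
Then $\|f_d\|_{\cB_s}\le(3/2)^s$, so it suffices to prove the lower bound for these functions.

For $f:K^d\to\mathbb C$ and $p\in[0,1]$, let $G_f(p)$ be the mean of $f$ on independent $\mathrm{Bernoulli}(p)$ coordinates. For $0<h\le h_0:=1/(2s+2)$, consider the finite difference
\[
D_hf=\sum_{l=0}^{s+1}(-1)^l\binom{s+1}{l}G_f\Big(\frac12+(1-l)h\Big).
\]
For a plane wave, $G_{e_\xi}(p)=\prod_j(1+p(e^{i\xi_j}-1))$. The $j$th factor is affine in $p$, has modulus at most $1$ on $[0,1]$, and has slope of modulus at most $|\xi_j|$. So the derivative of order $s+1$ of $G_{e_\xi}$ is bounded by $\|\xi\|_1^{s+1}$ on $[0,1]$, and
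\[
|D_he_\xi|\le\min(2,h\|\xi\|_1)^{s+1}.
\]
Since $s-\delta\ge1/2$, it follows that $\int_0^{h_0}h^{\delta-s-1}|D_he_\xi|\dd h\lesssim_s\|\xi\|_1^{s-\delta}$, uniformly in $\delta\in(0,1/2]$. Integrating over any Fourier representation of $f$ gives
\[
\int_0^{h_0}h^{\delta-s-1}|D_hf|\dd h\lesssim_s\|f\|_{\cF_{s-\delta}}.
\]
By the law of large numbers, $G_{f_d}(p)\to\sigma(p-1/2)$, and hence $D_hf_d\to h^s$. Fatou's lemma now yields
\[
\liminf_{d\to\infty}\|f_d\|_{\cF_{s-\delta}}\gtrsim_s\int_0^{h_0}h^{\delta-1}\dd h\gtrsim_s\frac1\delta.
\]
The last assertion follows because $\|f_d\|_{\cF_s}\ge\|f_d\|_{\cF_{s-\delta}}$ for every $\delta\in(0,1/2]$. \qed

\section{Concluding Remark}

On product domains, the two sides of \eqref{eq:wu} behave differently. The left side is optimal for every alphabet. The index on the right can be lowered by exactly $1/2$ for subsets of arithmetic progressions, by at most $1/3$ for all other alphabets, and by any amount below $1/\ell$, but not above it, for almost every alphabet with $\ell$ letters.

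Two questions remain open. For $\mu>r+1$ we have the bound $\gamma_s(K)\le\mu/(\mu+1)$, but we have not determined the gap. Also, the proof of Theorem \ref{thm:gap}(ii) uses $s\ge1$ to control the ratio between the weights in the two blocks, and we do not know whether the gap can depend on $s$ when $s<1$.

\end{document}
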